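\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sh}{\mathcal{S}_3}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{The Exact Entropy Region of Three Gaussian Random Vectors, with Sharp Bounds for Four or More}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint entropies of the nonempty subsets of $n$ random variables form their entropy vector. Shadbakht and Hassibi showed that for $n=3$ the closed convex cone generated by Gaussian entropy vectors is the whole submodular cone, and they left a conjecture about the Gaussian region itself. We determine this region exactly for three nondegenerate, real, jointly Gaussian vectors of any prescribed lengths. No cone, convex hull or closure is taken. The region is given by explicit algebraic conditions on the block principal minors, and vectors of length two realize everything that longer vectors do. They realize every point whose six elemental mutual informations are at least $\frac12\log\frac43$, and this constant is optimal. The conjecture turns out to be false. Our converse follows from two bounds on the joint entropy in terms of the entropies of single vectors and pairs, which hold for all $n$ and all lengths. For four Gaussian vectors of length $T$ we find the supremum of the Ingleton violation, and of a one-parameter family of related expressions that Boege and Bouthat solved for scalars. It follows that for $n\geq4$ the unnormalized Gaussian region grows strictly with $T$.
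\end{abstract}

\section{Introduction}\label{sec:intro}

Many capacity problems for networks can be reduced to the question of which lists of numbers are the joint entropies of $n$ random variables. For $n\leq3$ the Shannon inequalities answer this question up to closure, and for $n\geq4$ they do not \cite{zy97,zy98}. Chan \cite{chan} showed that discrete and continuous variables obey the same balanced linear inequalities. This led Shadbakht and Hassibi \cite{sh} to ask how much of the entropy region is reached by Gaussian vectors, for which entropies are logarithms of determinants.

Let $\N=\{1,\ldots,n\}$, and let $X_i\in\mathbb{R}^{T_i}$, $i\in\N$, be jointly Gaussian. We call $T_i\geq1$ the \emph{length} of $X_i$. The covariance matrix $R$ is always assumed positive definite, so that all entropies are finite. Its blocks are $R_{ij}$, and $R_{[s]}$ is the covariance of $X_s=(X_i)_{i\in s}$. For nonempty $s\subseteq\N$ put
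\[
m_s=\det R_{[s]},\qquad g_s=\log m_s .
\]
Let $\G(T_1,\ldots,T_n)\subseteq\mathbb{R}^{2^n-1}$ be the set of all such vectors $g$, and write $\G_n(T)$ when every length is $T$. Since $2h(X_s)=\log\det(2\pi eR_{[s]})$, the set of differential entropy vectors is exactly $\frac12\G(T_1,\ldots,T_n)$. We therefore call $\G$ the \emph{Gaussian entropy region}. The \emph{normalized} region studied in \cite{sh} is
\[
\underline{\G}_n=\bigcup_{T\geq1}\tfrac1T\,\G_n(T).
\]
Appending independent standard normal coordinates does not change $g$, so $\G$ is increasing in each length. Stacking independent collections adds their vectors $g$.

We shall work with the quantities
\[
d_{ij}=g_i+g_j-g_{ij},\qquad d_{ij|k}=g_{ik}+g_{jk}-g_k-g_{ijk},
\]
which for Gaussians equal $2I(X_i;X_j)$ and $2I(X_i;X_j|X_k)$. For any vector $g$ with all $d_{ij}\geq0$ we also put
\begin{equation}\label{eq:rho}
\rho_{ij}=\sqrt{1-e^{-d_{ij}}}\in[0,1),\qquad \delta=\exp\Big(g_{\N}-\sum_ig_i\Big)>0 .
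\end{equation}
Here $\rho_{ij}$ is Linfoot's informational correlation \cite{linfoot}; for scalars it is the absolute value of the ordinary correlation. All these quantities are unchanged by invertible linear maps of the individual $X_i$, and such maps can give $g_1,\ldots,g_n$ any values. So we may \emph{whiten} the variables, that is, assume $R_{ii}=I$. Then $1-\rho_{ij}^2=\prod_l(1-\sigma_l^2)$, where the $\sigma_l$ are the singular values of $R_{ij}$. In particular the operator norm satisfies
\begin{equation}\label{eq:norm}
\|R_{ij}\|\leq\rho_{ij}.
\end{equation}

The main theorem of \cite{sh} identifies the cone generated by the Gaussian region for $n=3$. Our main result, Theorem \ref{thm:main}, gives the region $\G(T_1,T_2,T_3)$ itself for every choice of lengths. It shows that $\G_3(T)=\G_3(2)$ for all $T\geq2$, that this set contains a translate of the whole submodular cone, and exactly which boundary points of that cone are missing from $\underline{\G}_3$. The main tool is a comparison of Gaussian vectors with Gaussian scalars that holds for every $n$ (Theorem \ref{thm:compare}). Theorem \ref{thm:four} then shows that three is the largest number of variables for which some finite length is enough.

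Section \ref{sec:known} recalls the earlier work. Section \ref{sec:three} treats three variables, and Section \ref{sec:compare} proves the comparison theorem used there. Section \ref{sec:four} deals with the Ingleton inequality. Section \ref{sec:conclusion} discusses what remains open, and the Appendix contains a one-variable estimate.

\section{Known Results}\label{sec:known}

Let $\Sh\subseteq\mathbb{R}^7$ be the submodular cone, defined by the six inequalities $d_{ij}\geq0$ and $d_{ij|k}\geq0$. It contains the entropy vector of any three continuous random variables with finite entropies. In our notation the main theorem of \cite{sh} reads as follows; see also Chan, Guo and Yeung \cite{cgy}.

\begin{theorem}[Shadbakht and Hassibi]\label{thm:sh}
The closed convex cone generated by $\G_3(1)$, and hence the one generated by $\underline{\G}_3$, is $\Sh$.
\end{theorem}

Passing to the cone hides all nonlinear constraints. For three scalars these constraints are known. The determinant of a $3\times3$ correlation matrix is one of the two numbers
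\begin{align}
\delta_\pm&=1-\rho_{12}^2-\rho_{13}^2-\rho_{23}^2\pm2\rho_{12}\rho_{13}\rho_{23}\nonumber\\
&=(1-\rho_{13}^2)(1-\rho_{23}^2)-(\rho_{12}\mp\rho_{13}\rho_{23})^2. \label{eq:pm}
\end{align}
The equation $(\delta-\delta_-)(\delta-\delta_+)=0$ is the hyperdeterminantal relation of Holtz and Sturmfels \cite{hs}. For vectors, Conjecture 1 of \cite{sh} proposes that the closure of $\underline{\G}_3$ is cut out of $\Sh$ by the condition
\begin{equation}\label{eq:conj}
\rho_{12}<\rho_{13}\rho_{23}\quad\Longrightarrow\quad\delta\leq\max(0,\delta_+)
\end{equation}
and its permutations. We know of no earlier exact description of the region of three Gaussian vectors.

For $n\geq4$, Sun \cite{sun} has shown that Gaussian vectors do not generate the cone of all differential entropy vectors, so Theorem \ref{thm:sh} does not extend in that direction. Gaussians can nevertheless violate the Ingleton inequality \cite{sh}. For $\lambda\geq0$ define
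\begin{equation}\label{eq:J}
J_\lambda(g)=d_{12}-d_{34}-\sum_{k=3,4}\Big(d_{12|k}+\lambda\,(d_{1k|2}+d_{2k|1})\Big),
\qquad B_\lambda=\frac{16(4\lambda+3)^{4\lambda+3}}{(4\lambda+4)^{4\lambda+4}}.
\end{equation}
The Ingleton inequality is $J_0\leq0$. Hall and Johnson \cite{hj} conjectured that the supremum of $e^{J_0}$ over scalars is $B_0=27/16$. This was proved by Boege and Bouthat \cite{bb} and by Sendov \cite{sendov}. The former authors solved the whole family \cite[Theorem C]{bb}.

\begin{theorem}[Boege and Bouthat]\label{thm:bb}
For $\lambda\geq0$, the supremum of $J_\lambda$ over $\G_4(1)$ is $\log\max(1,B_\lambda)$.
\end{theorem}

Both papers concern $4\times4$ matrices. Section \ref{sec:four} extends Theorem \ref{thm:bb} to every length, by an argument that does not use the scalar result.

\section{Entropy Region of 3 Gaussian Random Vectors}\label{sec:three}

\subsection{Main Results for Three Vectors}

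Every Gaussian $g$ has all $d_{ij}\geq0$, so we consider only such vectors. Relabel the variables, together with their lengths, so that
\begin{equation}\label{eq:order}
\rho_{12}\leq\min(\rho_{13},\rho_{23}).
\end{equation}
With $x_+=\max(x,0)$, define
\begin{equation}\label{eq:star}
\delta^*=(1-\rho_{13}^2)(1-\rho_{23}^2)-(\rho_{12}-\rho_{13}\rho_{23})_+^2 .
\end{equation}

\begin{theorem}[Exact entropy region of 3 Gaussian vectors]\label{thm:main}
Let $g\in\mathbb{R}^7$ have all $d_{ij}\geq0$ and satisfy (\ref{eq:order}). Then $g\in\G(T_1,T_2,T_3)$ if and only if
\begin{enumerate}
\item[(a)] $\delta_-\leq\delta\leq\delta^*$, when $T_3\geq2$;
\item[(b)] $\delta_-\leq\delta\leq\delta_+$, when $T_3=1$ and $\max(T_1,T_2)\geq2$;
\item[(c)] $\delta\in\{\delta_-,\delta_+\}$, when $T_1=T_2=T_3=1$.
\end{enumerate}
In particular $\G_3(T)=\G_3(2)$ for all $T\geq2$, and every point of this region is realized by two scalars and one vector of length two.
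\end{theorem}

Case (c) is the known scalar case. The first consequence of (a) is that the cone, the convex hull and the closure in Theorem \ref{thm:sh} can all be replaced by one bounded translation, once length two is allowed.

\begin{corollary}[Distance from the submodular cone]\label{cor:gap}
Every $g\in\mathbb{R}^7$ whose six numbers $d_{ij}$, $d_{ij|k}$ are at least $\log\frac43$ lies in $\G_3(2)$. Thus, with $z_s=-\binom{|s|}{2}\log\frac43$,
\[
z+\Sh\ \subseteq\ \G_3(2)\ \subseteq\ \Sh .
\]
No smaller constant works, even if arbitrary lengths are allowed.
\end{corollary}

The second consequence describes the normalized region, including its boundary.

\begin{corollary}[The normalized region]\label{cor:normalized}
A vector $g$ lies in $\underline{\G}_3$ if and only if $g\in\Sh$ and, whenever $\{i,j,k\}=\{1,2,3\}$,
\begin{equation}\label{eq:graphoid}
d_{ij}=d_{ik}=0\quad\Longleftrightarrow\quad d_{ij|k}=d_{ik|j}=0 .
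\end{equation}
In particular the closure of $\underline{\G}_3$ is $\Sh$.
\end{corollary}

The two implications in (\ref{eq:graphoid}) are the familiar composition and intersection properties of Gaussian independence. The corollary says that, apart from submodularity, they are the only constraints that survive normalization.

\emph{Remark:} It follows that the conjectured condition (\ref{eq:conj}) is false. This much can also be seen directly. Take $T=2$ and unit variances. For $i=1,2$, let the first coordinate of $X_i$ have correlation $\sqrt3/2$ with the $i$th coordinate of $X_3$, and let all other correlations vanish. The normalized vector $g/2$ has $\rho_{12}=0$, $\rho_{13}^2=\rho_{23}^2=\frac12$ and $\delta=\frac14$, while $\delta_+=0$.

\subsection{Proofs of the Main Results}

The difficulty lies in the following lemma, which must hold uniformly in the lengths.

\begin{lemma}[Bounds on the full determinant]\label{lem:three}
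Three jointly Gaussian vectors of any lengths, labeled as in (\ref{eq:order}), satisfy $\delta_-\leq\delta\leq\delta^*$.
\end{lemma}

This is the case $n=3$ of Theorem \ref{thm:compare}, and it is proved at the end of Section \ref{sec:compare}. We also need an elementary estimate.

\begin{lemma}\label{lem:threequarters}
Under (\ref{eq:order}), $\delta^*>\frac34(1-\rho_{13}^2)(1-\rho_{23}^2)$.
\end{lemma}

\begin{IEEEproof}
The number $(\rho_{12}-\rho_{13}\rho_{23})_+$ is at most $\rho_{13}(1-\rho_{23})$ and at most $\rho_{23}(1-\rho_{13})$. Its square is therefore at most
\[
\frac{\rho_{13}}{1+\rho_{13}}\cdot\frac{\rho_{23}}{1+\rho_{23}}\,(1-\rho_{13}^2)(1-\rho_{23}^2),
\]
and both fractions are less than $\frac12$.
\end{IEEEproof}

Below we use the identity
\begin{equation}\label{eq:cond}
\delta=(1-\rho_{13}^2)(1-\rho_{23}^2)\,e^{-d_{12|3}}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
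\emph{Necessity.} Case (a) is Lemma \ref{lem:three}, and case (c) is (\ref{eq:pm}). Lemma \ref{lem:three} also gives the lower bound in (b), and it gives the upper bound when $\rho_{12}\geq\rho_{13}\rho_{23}$, because then $\delta^*=\delta_+$.

It remains to treat $T_3=1$ and $\rho_{12}<\rho_{13}\rho_{23}$. After whitening, $R_{13}=\rho_{13}u$ and $R_{23}=\rho_{23}v$ for unit vectors $u,v$. The scalars $Y_1=u^\top X_1$ and $Y_2=v^\top X_2$ have correlations $\rho_{13}$ and $\rho_{23}$ with $X_3$. By (\ref{eq:norm}), their own correlation $r$ is at most $\rho_{12}$. Since $I(X_1;X_2|X_3)\geq I(Y_1;Y_2|X_3)$, identity (\ref{eq:cond}) gives
\[
\delta\leq(1-\rho_{13}^2)(1-\rho_{23}^2)-(\rho_{13}\rho_{23}-r)^2\leq\delta_+ .
\]

\emph{Sufficiency.} It is enough to realize the three numbers $\rho_{ij}$ and the number $\delta$. Let $\{i,j,k\}=\{1,2,3\}$, and let $u,v\in\mathbb{R}^{T_k}$ be unit vectors with $u^\top v=c$. For scalar $X_i$ and $X_j$ consider, in the order $i,j,k$, the matrix
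\[
\begin{pmatrix}1&\rho_{ij}&\rho_{ik}u^\top\\ \rho_{ij}&1&\rho_{jk}v^\top\\ \rho_{ik}u&\rho_{jk}v&I\end{pmatrix}.
\]
The Schur complement of its last block is a $2\times2$ matrix with positive diagonal and determinant
\[
\Delta(c)=(1-\rho_{ik}^2)(1-\rho_{jk}^2)-(\rho_{ij}-c\rho_{ik}\rho_{jk})^2 .
\]
If $\Delta(c)=\delta$, then the matrix is positive definite because $\delta>0$, and it has the required block minors. Padding gives the prescribed lengths.

Now $\Delta(\pm1)=\delta_\pm$, which proves (c). If $T_k\geq2$, every $c\in[-1,1]$ is available, and (b) follows by continuity. For (a) take $k=3$. Then $\Delta$ takes the value $\delta^*$ at $c=1$ if $\rho_{12}\geq\rho_{13}\rho_{23}$, and at $c=\rho_{12}/(\rho_{13}\rho_{23})$ otherwise. Hence it takes every value in $[\delta_-,\delta^*]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:gap}]
Label as in (\ref{eq:order}). The hypothesis gives $\rho_{ij}\geq\frac12$, so $\delta_-\leq0<\delta$. It also gives $e^{-d_{12|3}}\leq\frac34$, so $\delta<\delta^*$ by (\ref{eq:cond}) and Lemma \ref{lem:threequarters}. Thus $g\in\G_3(2)$. All six numbers equal $\log\frac43$ at $z$, which gives the stated inclusion.

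For sharpness let every $\rho_{ij}$ equal some $\rho<\frac12$. Then $\delta_-=(1+\rho)^2(1-2\rho)>0$. A sufficiently small $\delta$ violates Lemma \ref{lem:three} and makes every $d_{ij|k}$ large, while $d_{ij}\to\log\frac43$ as $\rho\to\frac12$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:normalized}]
For Gaussians, the left side of (\ref{eq:graphoid}) says that the blocks $(i,j)$ and $(i,k)$ of $R$ vanish. The right side says the same of $R^{-1}$. These statements are equivalent, which proves necessity.

Conversely, let $g\in\Sh$ satisfy (\ref{eq:graphoid}), and label so that $d_{12}\leq d_{13}\leq d_{23}$. If $d_{13}=0$, then $d_{12}=d_{12|3}=0$. Hence $\delta=1-\rho_{23}^2=\delta_\pm$, and $g\in\G_3(1)$.

Suppose $d_{13}>0$. We apply Theorem \ref{thm:main}(a) to $Tg$ for a large integer $T$. The symbols $\rho_{ij}$, $\delta$, $\delta_-$ and $\delta^*$ now refer to $Tg$, while the $d$'s still refer to $g$. As $T\to\infty$, both $\rho_{13}$ and $\rho_{23}$ tend to $1$, so eventually $\delta_-<0<\delta$. If $d_{12|3}>0$, then eventually $e^{-Td_{12|3}}\leq\frac34$, and $\delta<\delta^*$ by Lemma \ref{lem:threequarters}. If $d_{12|3}=0$, then $d_{13|2}>0$ by (\ref{eq:graphoid}), and so $d_{13}-d_{12}=d_{13|2}-d_{12|3}>0$. For large $T$ this gives
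\[
1-\rho_{13}^2\rho_{23}^2\leq2e^{-Td_{13}}\leq e^{-Td_{12}}=1-\rho_{12}^2 ,
\]
whence $\delta^*=(1-\rho_{13}^2)(1-\rho_{23}^2)=\delta$. In both cases $Tg\in\G_3(T)$ for large $T$. Finally, (\ref{eq:graphoid}) holds throughout the interior of $\Sh$, which is dense in $\Sh$.
\end{IEEEproof}

\section{Joint Entropy of $n$ Gaussian Vectors in Terms of Pairs}\label{sec:compare}

In this section $n$ and the lengths are arbitrary. Let $P$ be the symmetric $n\times n$ matrix with zero diagonal and off-diagonal entries $\rho_{ij}$. Define
\begin{align*}
L(P)&=\det(I-P)\ \text{ if } I-P\succ0,\qquad L(P)=0\ \text{ otherwise},\\
U(P)&=\max\{\det C:\ C\succeq0,\ C_{ii}=1,\ C_{ij}\geq\rho_{ij}\ \text{for } i\neq j\},
\end{align*}
where $C$ ranges over symmetric $n\times n$ matrices.

\begin{theorem}[Comparison with scalars]\label{thm:compare}
Jointly Gaussian vectors $X_1,\ldots,X_n$ of any lengths satisfy
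\begin{equation}\label{eq:compare}
L(P)\ \leq\ \delta=\frac{\det R}{\prod_i\det R_{ii}}\ \leq\ U(P).
\end{equation}
Both bounds are sharp in the following sense. Prescribe $P$ with entries in $[0,1)$ and leave the lengths free. Then $L(P)$ is the infimum of $\delta$ over Gaussians whose informational correlations equal the prescribed ones, and $U(P)$ is the maximum of $\delta$ over those whose informational correlations are at least the prescribed ones.
\end{theorem}

For scalars the lower bound is Ostrowski's inequality \cite{ostrowski}. The optimization problem defining $U$ is the dual of maximum likelihood estimation for totally positive Gaussians, and the properties of its solution in Lemma \ref{lem:U} are known from that setting \cite{slawski,luz}. The point of the theorem is that these scalar quantities control block determinants with no dependence on the block sizes.

We prove the theorem by induction on $n$. Rather than conditioning on $X_n$ in one step, we do so gradually, as in stochastic localization \cite{eldan}, and follow the pairwise quantities along the way.

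\subsection{Gradual Conditioning}

Whiten the variables and let $A$ be the last block column of $R$. Put
\[
R(t)=R-(1-t)AA^\top,\qquad0\leq t\leq1 .
\]
Then $R(0)=R'\oplus0$, where $R'=\Cov(X_1,\ldots,X_{n-1}|X_n)\succ0$. Hence $R(t)=tR+(1-t)R(0)\succ0$ for $t>0$. We write $m_s(t)$, $\rho_{ij}(t)$, $P(t)$, $\delta(t)$ for the quantities attached to $R(t)$, and $\rho'_{ij}$, $P'$, $\delta'$ for those attached to $R'$. A dot denotes $d/dt$.

The last block column of $R(t)$ is $tA$. If the last block row and column are multiplied by $t^{-1/2}$, the resulting matrix tends to $R'\oplus I$. Therefore
\begin{equation}\label{eq:limit}
P(t)\to P'\oplus0,\qquad\delta(t)\to\delta'\qquad(t\to0).
\end{equation}

\begin{lemma}[Rates of change]\label{lem:rates}
Let $0<t\leq1$. Then $\dot m_i\geq0$, and the numbers $y_i=(t\dot m_i/m_i)^{1/2}$ satisfy
\begin{equation}\label{eq:deltarate}
t\dot\delta/\delta=y_n^2-\sum_{i=1}^ny_i^2 .
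\end{equation}
If $\rho=\rho_{ij}(t)>0$, then for every $\tau\in[\rho,1/\rho]$,
\begin{equation}\label{eq:rhorate}
-2y_iy_j\ \leq\ 2t\dot\rho+\rho(y_i^2+y_j^2)\ \leq\ \tau y_i^2+\tau^{-1}y_j^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The Schur complement of the last block of $R(t)$ is $R'$ for every $t>0$. So $m_{\N}/m_n$ is constant, which gives (\ref{eq:deltarate}).

Fix $t$. Let $A_i$ be the $i$th block of $A$, and put $V_i=\sqrt t\,R(t)_{ii}^{-1/2}A_i$. Let $V$ be the matrix obtained by stacking $V_i$ on $V_j$, and let $S$ be the whitened form of $R(t)_{[ij]}$. Since $\dot R=AA^\top$, differentiation of $\log\det$ gives
\[
t\dot m_i/m_i=\|V_i\|_F^2,\qquad t\dot m_{ij}/m_{ij}=q:=\tr(V^\top S^{-1}V).
\]
Differentiating $1-\rho^2=m_{ij}/(m_im_j)$, we find $2t\rho\dot\rho=(1-\rho^2)(y_i^2+y_j^2-q)$, that is,
\begin{equation}\label{eq:q}
\rho\big[2t\dot\rho+\rho(y_i^2+y_j^2)\big]=y_i^2+y_j^2-(1-\rho^2)q .
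\end{equation}
To bound $q$ we use
\[
q=\max_Z\big[2\tr(Z^\top V)-\tr(Z^\top SZ)\big].
\]
If the two blocks of $Z$ have Frobenius norms $a$ and $b$, then by (\ref{eq:norm}) the number $\tr(Z^\top SZ)$ differs from $a^2+b^2$ by at most $2\rho ab$. Consequently
\[
q\leq\max_{a,b\in\mathbb{R}}\big[2ay_i+2by_j-a^2-b^2+2\rho ab\big]=\frac{y_i^2+y_j^2+2\rho y_iy_j}{1-\rho^2}.
\]
With (\ref{eq:q}), this is the left inequality in (\ref{eq:rhorate}).

For the right inequality put
\[
\kappa_i=\frac{1-\rho\tau}{1-\rho^2}\geq0,\qquad\kappa_j=\frac{1-\rho/\tau}{1-\rho^2}\geq0,
\]
and note that $1-\kappa_i=\rho\tau\kappa_j$ and $1-\kappa_j=\rho\kappa_i/\tau$. Taking $Z$ with blocks $\kappa_iV_i$ and $\kappa_jV_j$ gives
\[
q\geq\kappa_iy_i^2+\kappa_jy_j^2+\rho\kappa_i\kappa_j\big(\tau y_i^2+\tau^{-1}y_j^2-2y_iy_j\big)\geq\kappa_iy_i^2+\kappa_jy_j^2 .
\]
Substituting this in (\ref{eq:q}) completes the proof.
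\end{IEEEproof}

\subsection{The Extremal Scalar Covariance}

The definition of $U(P)$ makes sense on the open convex set where all $\rho_{ij}<1$. There the feasible set is compact and contains a positive definite matrix, for instance one with all off-diagonal entries equal and close to $1$. Since $\log\det$ is concave, $\log U$ is finite and concave on this set, and hence continuous.

\begin{lemma}\label{lem:U}
Let $P$ have entries in $[0,1)$. Let $C\succ0$ be feasible for $U(P)$, and put $K=C^{-1}$ and $\beta_{ij}=-K_{ij}$ for $i\neq j$. Then $C$ is a maximizer if and only if
\begin{equation}\label{eq:kkt}
\beta_{ij}\geq0,\qquad\beta_{ij}(C_{ij}-\rho_{ij})=0\qquad(i\neq j).
\end{equation}
In that case:
\begin{enumerate}
\item[(i)] $\log U(\tilde P)\leq\log\det C-2\sum_{i<j}\beta_{ij}(\tilde\rho_{ij}-\rho_{ij})$ for every $\tilde P$ in the domain of $U$;
\item[(ii)] $K_{ii}=1+\sum_{j\neq i}\beta_{ij}\rho_{ij}$, and $\beta_{ij}>0$ implies $\rho_{ij}>0$;
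\item[(iii)] $C_{jl}\geq C_{ji}C_{il}$ for all $i,j,l$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Conditions (\ref{eq:kkt}) are the first-order conditions for a maximum. If they hold and $\tilde C\succ0$ is feasible for $\tilde P$, concavity gives
\[
\log\det\tilde C\leq\log\det C+\tr K(\tilde C-C)=\log\det C-2\sum_{i<j}\beta_{ij}(\tilde C_{ij}-\rho_{ij}).
\]
This proves (i), and the case $\tilde P=P$ shows that (\ref{eq:kkt}) is sufficient.

The equation $(KC)_{ii}=1$ gives the formula in (ii). The equation $(KC)_{ij}=0$ gives $K_{ii}C_{ij}=\sum_{l\neq i}\beta_{il}C_{lj}\geq\beta_{ij}$. So $\beta_{ij}>0$ forces $\rho_{ij}=C_{ij}>0$.

Part (iii) is an equality if $i\in\{j,l\}$. The remaining numbers $C_{jl}-C_{ji}C_{il}$ form the inverse of the matrix obtained from $K$ by deleting row and column $i$. That matrix is positive definite with nonpositive off-diagonal entries, and such a matrix has an entrywise nonnegative inverse.
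\end{IEEEproof}

\subsection{Proof of the Comparison Theorem}

\begin{IEEEproof}[Proof of Theorem \ref{thm:compare}]
For $n=1$ all three terms in (\ref{eq:compare}) equal $1$. Let $n\geq2$ and assume (\ref{eq:compare}) for $R'$.

\emph{Upper bound.} The function $\Psi(t)=\log U(P(t))-\log\delta(t)$ is continuous on $(0,1]$. By (\ref{eq:limit}),
\begin{equation}\label{eq:start}
\lim_{t\to0}\Psi(t)=\log U(P'\oplus0)-\log\delta'\geq\log U(P')-\log\delta'\geq0 .
\end{equation}
We must show that $\Psi(1)\geq0$.

Fix $t_0\in(0,1]$. Let $C$ be a maximizer for $P(t_0)$, with $K$ and $\beta_{ij}$ as in Lemma \ref{lem:U}, and put
\[
\varphi(t)=\log\det C-2\sum_{i<j}\beta_{ij}\big(\rho_{ij}(t)-\rho_{ij}(t_0)\big)-\log\delta(t).
\]
By (i), $\Psi\leq\varphi$, with equality at $t_0$. By (ii), only pairs with $\rho_{ij}(t_0)>0$ contribute to the sum, so $\varphi$ is differentiable at $t_0$. We claim that $\dot\varphi(t_0)\geq0$.

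Let $b\in\mathbb{R}^n$ have positive entries and put $c=Cb$, which also has positive entries. By (iii), $c_j\geq C_{ij}c_i$ for all $i,j$. Thus $\tau=c_j/c_i$ is admissible in (\ref{eq:rhorate}) for every pair with $\beta_{ij}>0$. At $t=t_0$, Lemma \ref{lem:rates} and (ii) give
\begin{align*}
t_0\dot\varphi(t_0)
&\geq\sum_iy_i^2\Big(1+\sum_{j\neq i}\beta_{ij}\rho_{ij}-\sum_{j\neq i}\beta_{ij}\frac{c_j}{c_i}\Big)-y_n^2\\
&=\sum_iy_i^2\,\frac{(Kc)_i}{c_i}-y_n^2
=\sum_iy_i^2\,\frac{b_i}{c_i}-y_n^2
\ \geq\ y_n^2\Big(\frac{b_n}{c_n}-1\Big).
\end{align*}
Let $b$ tend to the $n$th unit vector. Then $b_n/c_n\to1$, which proves the claim.

Now take $\eta>0$ and $0<t_1<1$. The function $\Psi(t)+\eta t$ cannot attain its minimum over $[t_1,1]$ at a point $t_0>t_1$. Indeed, for $t$ slightly smaller than $t_0$,
\[
\Psi(t)+\eta t\leq\varphi(t)+\eta t<\varphi(t_0)+\eta t_0=\Psi(t_0)+\eta t_0 .
\]
Hence $\Psi(1)+\eta\geq\Psi(t_1)+\eta t_1$. Letting $\eta$ and $t_1$ tend to $0$ and using (\ref{eq:start}) gives $\Psi(1)\geq0$.

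\emph{Lower bound.} We may assume $I-P\succ0$. For distinct $i,j<n$, the function $\Phi(t)=\rho_{ij}(t)\sqrt{m_i(t)m_j(t)}$ is continuous on $[0,1]$. Where $t>0$ and $\Phi>0$, the left inequality in (\ref{eq:rhorate}) reads $\dot\Phi\geq-\sqrt{\dot m_i\dot m_j}$. Integrate from $0$ to the first zero of $\Phi$, or to $1$ if there is none. In either case the Cauchy--Schwarz inequality gives
\[
\Phi(0)\leq\Phi(1)+\sqrt{(m_i(1)-m_i(0))(m_j(1)-m_j(0))}.
\]
Since $m_i(1)=1$ and $m_i(0)=1-\rho_{in}^2$, this says that
\[
\rho'_{ij}\leq Q_{ij}:=\frac{\rho_{ij}+\rho_{in}\rho_{jn}}{\sqrt{(1-\rho_{in}^2)(1-\rho_{jn}^2)}} .
\]
Put $Q_{ii}=0$. Then $I-Q$ is the Schur complement of the last entry of $I-P$, rescaled to have unit diagonal, so $I-Q\succ0$. As $0\leq P'\leq Q$ entrywise, the Perron--Frobenius theorem shows that both $Q$ and $P'$ have spectral radius less than $1$. The series $-\log\det(I-Q)=\sum_{l\geq1}\tr(Q^l)/l$ then gives $L(P')=\det(I-P')\geq\det(I-Q)$. Therefore
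\[
\delta=\delta'\prod_{i<n}(1-\rho_{in}^2)\geq\det(I-Q)\prod_{i<n}(1-\rho_{in}^2)=\det(I-P).
\]

\emph{Sharpness.} The function $U$ is nonincreasing in each entry, and scalars whose covariance is the maximizer $C$ attain $U(P)$. If $I-P\succ0$, scalars with covariance $I-P$ attain $L(P)$. Otherwise let $\theta$ increase to the first value $\theta_0\in(0,1]$ at which $I-\theta P$ is singular, and take scalars with covariance $I-\theta P$. For each pair $i,j$, append to $X_i$ and $X_j$ the two coordinates of an independent bivariate Gaussian, chosen to raise their informational correlation from $\theta\rho_{ij}$ to $\rho_{ij}$. This does not increase $\delta$, so $\delta\leq\det(I-\theta P)\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:three}]
We have $\det(I-P)=\delta_-$, and the smaller leading minors of $I-P$ are positive. So $L(P)=\max(0,\delta_-)$.

Let $C$ have unit diagonal, $C_{13}=\rho_{13}$, $C_{23}=\rho_{23}$ and $C_{12}=\max(\rho_{12},\rho_{13}\rho_{23})$. Its determinant is $\delta^*$, which is positive by Lemma \ref{lem:threequarters}, so $C\succ0$. Here $\beta_{ij}=(C_{ij}-C_{ik}C_{jk})/\det C$. By construction $\beta_{12}\geq0$, with equality if $C_{12}>\rho_{12}$. Also $\beta_{13},\beta_{23}\geq0$, because $C_{12}\leq\min(\rho_{13},\rho_{23})$. Thus (\ref{eq:kkt}) holds, and $U(P)=\delta^*$.
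\end{IEEEproof}

\section{Sharp Ingleton Bounds and the Role of Length for $n\geq4$}\label{sec:four}

For three variables, lengths beyond two add nothing to the region. We now show that for four variables every increase of the common length enlarges it. Recall $J_\lambda$ and $B_\lambda$ from (\ref{eq:J}). The function $B_\lambda$ is decreasing and equals $1$ at the point $\lambda_*\approx0.598$ found in \cite{bb}.

\begin{theorem}[Ingleton violation of Gaussian vectors]\label{thm:four}
For every $T\geq1$ and $\lambda\geq0$,
\[
\sup_{g\in\G_4(T)}J_\lambda(g)=T\log\max(1,B_\lambda).
\]
In particular the supremum of $J_0$ is $T\log\frac{27}{16}$. The inequality $J_\lambda\leq0$ holds for Gaussian vectors of all lengths if and only if $\lambda\geq\lambda_*$.
\end{theorem}

Applying the case $\lambda=0$ to the first four variables gives the following.

\begin{corollary}\label{cor:growth}
For $n\geq4$ and every $T\geq1$, $\G_n(T)$ is a proper subset of $\G_n(T+1)$.
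\end{corollary}

We bound $d_{34}$ by means of an auxiliary noisy observation, a device due to Ozarow \cite{ozarow}. The other terms are controlled by comparing the conditional covariances of $X_1+X_2$ and $X_1-X_2$. After whitening and rotating $X_1$ and $X_2$, we may assume that $R_{12}=D=\diag(r_i)$ with $1>r_1\geq\cdots\geq r_T\geq0$. Put
\[
M=\Cov(X_1-X_2)=2(I-D),\qquad w_i=\frac{1+r_i}{1-r_i},\qquad\psi(w)=\frac{4w}{(1+w)^2}.
\]
Then $\psi(w_i)=1-r_i^2$, and $\psi$ is decreasing on $[1,\infty)$. For $k=3,4$ let
\[
\Omega_k=M^{-1/2}\Cov(X_1+X_2|X_k)M^{-1/2}.
\]

\begin{lemma}\label{lem:spectral}
Fix $k\in\{3,4\}$. Let $\alpha_1\geq\cdots\geq\alpha_T$ be the eigenvalues of $\Omega_k$, and put $\omega_i=\max(1,\alpha_i)$. Then $1\leq\omega_i\leq w_i$, and
\begin{equation}\label{eq:spectral}
e^{-d_{12|k}}\leq\prod_i\psi(\omega_i),\qquad
e^{-d_{1k|2}-d_{2k|1}}\leq\prod_i\Big(\frac{\omega_i}{1+\omega_i}\cdot\frac{1+w_i}{w_i}\Big)^2 .
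\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\Sigma=\Cov(X_1,X_2|X_k)$ and $\Sigma_\pm=\Cov(X_1\pm X_2|X_k)$. Conditioning reduces covariance, so $\Sigma_-\preceq M$ and $\Omega_k\preceq\diag(w_i)$. The latter gives $\omega_i\leq w_i$.

Let $\sigma_1\geq\cdots\geq\sigma_T$ be the singular values of $\Sigma_{11}^{-1/2}\Sigma_{12}\Sigma_{22}^{-1/2}$. Consider the vectors $x$ for which $\Sigma_{11}^{1/2}x$ is orthogonal to the first $i-1$ left singular vectors. They form a subspace of codimension $i-1$, on which $2|x^\top\Sigma_{12}x|\leq\sigma_i\,x^\top(\Sigma_{11}+\Sigma_{22})x$. For nonzero $x$ in this subspace,
\[
\frac{x^\top\Sigma_+x}{x^\top Mx}\leq\frac{x^\top\Sigma_+x}{x^\top\Sigma_-x}\leq\frac{1+\sigma_i}{1-\sigma_i}.
\]
The Courant--Fischer theorem gives $\omega_i\leq(1+\sigma_i)/(1-\sigma_i)$, and hence $1-\sigma_i^2\leq\psi(\omega_i)$. Since $e^{-d_{12|k}}=\prod_i(1-\sigma_i^2)$, the first inequality in (\ref{eq:spectral}) follows.

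For the second, put $H=(\Sigma_+^{-1}+M^{-1})^{-1}$ and $\Lambda=H\Sigma_+^{-1}$, so that $I-\Lambda=HM^{-1}$. Define
\[
Y_\pm=\Lambda(X_1+X_2)\pm(I-\Lambda)(X_1-X_2).
\]
Then $Y_+-X_1$ is a linear function of $X_2$, and $Y_--X_2$ is a linear function of $X_1$. Therefore
\begin{align*}
\Cov(X_1|X_2,X_k)+\Cov(X_2|X_1,X_k)&\preceq\Cov(Y_+|X_k)+\Cov(Y_-|X_k)\\
&\preceq2\Lambda\Sigma_+\Lambda^\top+2(I-\Lambda)M(I-\Lambda)^\top=2H .
\end{align*}
By concavity of $\log\det$, the determinants of the two matrices on the left have product at most $(\det H)^2$. This product equals $e^{-d_{1k|2}-d_{2k|1}}\det(I-D^2)^2$. It remains to note that
\[
\det H=\det M\prod_i\frac{\alpha_i}{1+\alpha_i},\qquad\det(I-D^2)=\det M\prod_i\frac{w_i}{1+w_i},
\]
and that $\alpha_i\leq\omega_i$.
\end{IEEEproof}

\begin{lemma}\label{lem:scalar}
Let $p=2\lambda+1$. For $w\geq1$ put $\mu(w)=(1-2p/w)_+/(2p+1)$ and
\[
E(w)=\frac{4(1+w)^{2p}}{w^{2p-1}\,(1+\mu(w)w)}\ \max_{1\leq\omega\leq w}\left[\frac{(1+\mu(w)\omega)\,\omega^p}{(1+\omega)^{p+1}}\right]^2 .
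\]
Then $E(w)\leq\max(1,B_\lambda)$.
\end{lemma}

The proof of this lemma is in the Appendix.

\begin{IEEEproof}[Proof of Theorem \ref{thm:four}]
Put $\mu_i=\mu(w_i)$ and $\Theta=\diag(\mu_i)$. The function $\mu$ is nondecreasing, so $\mu_1\geq\cdots\geq\mu_T\geq0$. Let
\[
W=\Theta^{1/2}M^{-1/2}(X_1+X_2)+Z,
\]
where $Z$ is an independent standard Gaussian vector. We have
\[
I(X_3;X_4)\geq I(X_3;X_4)-I(X_3;X_4|W)=h(W)-h(W|X_3)-h(W|X_4)+h(W|X_3,X_4),
\]
and $h(W|X_3,X_4)\geq h(Z)$. Hence
\begin{equation}\label{eq:ozarow}
e^{-d_{34}}\leq\frac{\det(I+\Theta\Omega_3)\det(I+\Theta\Omega_4)}{\prod_i(1+\mu_iw_i)}.
\end{equation}
Fiedler's inequality \cite{fiedler} states that the sum of two positive semidefinite $T\times T$ matrices, with decreasingly ordered eigenvalues $a_i$ and $b_i$, has determinant at most $\prod_i(a_i+b_{T+1-i})$. Apply it to $\Omega_k$ and $(\Theta+\varepsilon I)^{-1}$, multiply by $\det(\Theta+\varepsilon I)$, and let $\varepsilon\to0$. In the notation of Lemma \ref{lem:spectral}, the result is
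\begin{equation}\label{eq:fiedler}
\det(I+\Theta\Omega_k)\leq\prod_i(1+\mu_i\alpha_i)\leq\prod_i(1+\mu_i\omega_i).
\end{equation}
Combine (\ref{eq:spectral})--(\ref{eq:fiedler}) for $k=3,4$ with $e^{d_{12}}=\prod_i\psi(w_i)^{-1}$. This gives
\[
e^{J_\lambda}\leq\prod_i\frac{\max_{1\leq\omega\leq w_i}\big[(1+\mu_i\omega)\,\psi(\omega)\,(\frac{\omega}{1+\omega})^{2\lambda}\big]^2}{(1+\mu_iw_i)\,\psi(w_i)\,(\frac{w_i}{1+w_i})^{4\lambda}}=\prod_iE(w_i),
\]
and Lemma \ref{lem:scalar} yields the upper bound.

Independent variables give $J_\lambda=0$. The value $T\log B_\lambda$ is approached by stacking $T$ independent copies of nearly extremal scalars. Such scalars are known from \cite{bb}, and we describe a family for completeness. Put $\nu=4\lambda+3$ and, for small $\eta>0$,
\[
v_1=(1,0,0),\quad v_2=(-1,0,0),\quad v_3=\sqrt\nu\,(0,1,0),\quad v_4=\sqrt\nu\,(0,-\cos\eta,\sin\eta).
\]
Let $X_i=\xi_0+\varepsilon\langle v_i,\xi\rangle$, where $(\xi_0,\xi)$ is standard Gaussian in $\mathbb{R}\times\mathbb{R}^3$. The $v_i$ are affinely independent, so $R\succ0$. As $\varepsilon\to0$,
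\[
m_i\to1,\qquad m_{ij}\sim\varepsilon^2|v_i-v_j|^2,\qquad m_{ijk}\sim\varepsilon^4|(v_i-v_k)\times(v_j-v_k)|^2 .
\]
Thus $e^{-d_{ij|k}}$ tends to the squared sine of the angle at $v_k$ in the triangle $v_iv_kv_j$. Letting also $\eta\to0$, we obtain
\[
e^{J_\lambda}\to\nu\Big(\frac{4\nu}{(1+\nu)^2}\Big)^2\Big(\frac{\nu}{1+\nu}\Big)^{4\lambda}=B_\lambda .
\]
The statement about all lengths follows by padding to a common length.
\end{IEEEproof}

\section{Discussion and Conclusions}\label{sec:conclusion}

We have found the entropy region of three nondegenerate jointly Gaussian vectors for every choice of lengths. Its nonlinear constraints hold however long the vectors are, but they act only within a bounded distance of the boundary of the submodular cone. This explains why they cannot be seen in the cone of Theorem \ref{thm:sh}, and why normalization reduces them to the two implications in (\ref{eq:graphoid}).

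For $n\geq4$ our results are sharp bounds and not a full description. The upper bound of Theorem \ref{thm:compare} is optimal when the pairwise mutual informations are bounded from below. When they are prescribed exactly and the maximizer $C$ differs from $I+P$, we have found the largest joint entropy only for $n=3$.

Shadbakht and Hassibi asked whether vectors give more than the convex hull of the scalar region. Corollary \ref{cor:growth} does not answer this, because it concerns unnormalized entropies. Theorem \ref{thm:four} shows that $\underline{\G}_4$ and $\G_4(1)$ have the same supporting hyperplane in each of the directions $J_\lambda$. We do not know whether the same is true in every direction for $n=4$.

\section*{Appendix\\ Proof of Lemma \ref{lem:scalar}}

Write $\mu=\mu(w)\in[0,1)$ and $c_p=p^p/(p+1)^{p+1}$. With $x=\omega/(1+\omega)$, the expression in square brackets equals $x^p(1-(1-\mu)x)$. It is positive for $0<x<1$, and its maximum over all $x\geq0$ is $c_p(1-\mu)^{-p}$. When $\mu=0$, it increases in $\omega$ up to $\omega=p$, where it equals $c_p$. We distinguish three cases.

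\begin{enumerate}
\item $1\leq w\leq p$. Here $\mu=0$ and the maximum is at $\omega=w$. Hence $E(w)=4w/(1+w)^2\leq1$.

\item $w\geq2p$. Here
\[
1+\mu w=\frac{1+w}{2p+1},\qquad1-\mu=\frac{2p(1+w)}{(2p+1)w}.
\]
Using the maximum over all $x\geq0$, we get
\[
E(w)\leq4c_p^2\,\frac{(2p+1)^{2p+1}}{(2p)^{2p}}\cdot\frac{w}{1+w}
=\frac{16(2p+1)^{2p+1}}{(2p+2)^{2p+2}}\cdot\frac{w}{1+w}<B_\lambda ,
\]
since $2p+1=4\lambda+3$.

\item $p\leq w\leq2p$. Here $\mu=0$ and $E(w)=4c_p^2(1+w)^{2p}/w^{2p-1}$. The logarithm of this expression is convex in $\log w$. So $E(w)\leq\max(E(p),E(2p))$, which is at most $\max(1,B_\lambda)$ by the first two cases. \hfill$\blacksquare$
\end{enumerate}

\end{document}
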